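# Global SPACING Constraints with Interchangeable Onsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint propagation of $h$ periodic SPACING constraints on $n$ variables when the onsets within each voice are interchangeable. Enforcing domain consistency takes polynomial time for two voices. It is NP-hard for three voices, even if every pattern is played only three times. For fixed $h$ and patterns played at most twice, it takes randomized polynomial time. For every fixed $h\ge 3$, with arbitrary periods and numbers of repetitions, we give a filtering algorithm running in time $2^{O(n^{(h-2)/(h-1)})}$. The algorithm builds a nondeterministic automaton that reads the patterns. We prove unconditionally that this exponent is worst-case optimal for such automata, whatever the reading order.

## 1 Introduction

A composer who superimposes rhythmical patterns of different lengths may require that no two onsets ever coincide. This is Truchet's *Asynchronous rhythms* problem [15]. Narodytska, Skočovský and Walsh [11] model it with one SPACING constraint per voice. They prove that propagating two voices together is NP-hard, and so offer only an incomplete rule for communication between voices. Their reduction gives each onset its own name and its own permitted places. Their most successful model of the basic problem, $SB$, discards these names. Can the voices of that model be propagated together, and what does each further voice cost?

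We show that each further voice adds one dimension. Although the variables form a sequence, $h$ voices behave like a packing problem in $h-1$ dimensions. We know of no earlier analysis of this conjunction. The closest results are the hardness theorem above and the hardness of periodic scheduling when the number of periods is part of the input [3].

Section 2 gives background and Section 3 defines the constraint. Section 4 proves the lower bounds, and Section 5 gives the algorithm for any fixed number of voices. Sections 6 and 7 treat the two tractable restrictions.

## 2 Background

### 2.1 Constraint Satisfaction Problems

We write $D(X)$ for the domain of a variable $X$. A *support* is a satisfying assignment drawn from the domains. Enforcing *domain consistency* (DC) means deleting exactly those values that occur in no support. In particular, it decides whether a support exists.

### 2.2 Independent Sets and Grids

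Let $|G|$ be the number of vertices of a graph $G$ and $\operatorname{ind}(G)$ its independence number. A graph is *subcubic* if all degrees are at most three. Computing $\operatorname{ind}$ is NP-hard on subcubic graphs [6].

*Splitting* a vertex replaces it by a path of three vertices and distributes its edges between the two ends. This raises $\operatorname{ind}$ by exactly one. Subdividing an edge twice is a special case. We use two further results.

- **Crossover** ([6, Theorem 2.7], as stated in [7]). There is a fixed plane graph with terminals $u,v,u',v'$, in this order on its outer face, with the following property. Replacing disjoint edges $aa',bb'$ of any graph by a copy of it and the edges $au,u'a',bv,v'b'$ raises $\operatorname{ind}$ by exactly 9.
- **Cube wiring** [5]. For fixed $d\ge3$, a connected graph with $m$ edges is a minor of the $d$-dimensional grid of side $O(m^{1/(d-1)})$. The minor can be constructed in polynomial time.

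### 2.3 Matching Theory

*Exact Matching* asks whether a graph with some edges coloured red has a perfect matching with exactly $r$ red edges [12]. It has a randomized polynomial time algorithm [10]. No deterministic one is known for general graphs; see [8].

## 3 The $h$-Voice Constraint with Interchangeable Onsets (RHYTHMS)

We number the *beats* $0,\dots,n-1$. Voice $l$ has its own value $o_l$, a period $p_l$, a number of repetitions $k_l\ge1$ and a number of onsets $0\le m_l\le p_l$. Its length is $n_l=k_lp_l\le n$. Its *tracks* are the disjoint sets
$$T_{l,i}=\{i+jp_l \mid 0\le j<k_l\},\qquad 0\le i<p_l .$$
Tracks of different voices count as different objects even when they are equal as sets.

**Definition 1.** RHYTHMS holds on $[X_0,\dots,X_{n-1}]$ iff, for each voice $l$, the set $\{t\mid X_t=o_l\}$ is a union of exactly $m_l$ tracks of that voice.

This is the conjunction of the constraints $\mathrm{SPACING}_{SB}(o_l,m_l,p_l,k_l,X)$ of [11].

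A track of voice $l$ is *allowed* if $o_l\in D(X_t)$ for all its beats $t$. A beat $t$ is *forced* if $D(X_t)\subseteq\{o_1,\dots,o_h\}$. A *packing* is a family of pairwise disjoint allowed tracks that covers all forced beats. Its *profile* lists its number of tracks in each voice. A support exists iff some packing has profile $(m_1,\dots,m_h)$. All values other than the $o_l$ behave alike, so DC can be enforced by at most $(h+1)n$ such existence tests.

For example, take full domains, $n=10$, periods 4 and 5, and $k_1=k_2=2$. The intersection graph of the tracks is the path
$$T_{2,4},\ T_{1,0},\ T_{2,0},\ T_{1,1},\ T_{2,1},\ T_{1,2},\ T_{2,2},\ T_{1,3},\ T_{2,3}.$$
Profile $(2,3)$ is impossible, because any two tracks of the first voice block at least three of the second. The rule of [11, Theorem 7] does not notice this: one track blocks at most two others, and each voice has two to spare.

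A *pattern automaton* for an instance is a nondeterministic finite automaton that reads one bit per track, in some fixed order, and accepts exactly the packings with the required profile. Both the order and the automaton may depend on the instance, including its domains.

Throughout, $h$ is fixed and hidden constants may depend on it. We put
$$P=\max_l p_l,\qquad \gamma=\frac{h-2}{h-1}.$$

## 4 Three Repetitions

In this section $d=h-1\ge2$ and the voices are numbered $0,\dots,d$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$ and let $e_0=0$. We call points of $\mathbb Z^d$ *sites*. Define a graph $\Gamma$ on the pairs (site, voice) by
$$(x,l)\sim(y,l')\iff l\ne l'\ \text{ and }\ y-x\in\{0,\pm(e_l-e_{l'})\}.\tag{1}$$

Any box of $\Gamma$ can be realized by tracks. Fix $M\ge3$ and put
$$\nu(x)=\sum_{i=1}^d x_iM^{i-1},\qquad p_l=M^d+\nu(e_l),\qquad k_l=3,\qquad n=3P\le 6M^d.\tag{2}$$
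For $x\in[1,M-2]^d$, identify $(x,l)$ with the following track of voice $l$:
$$\{\nu(x-e_l),\ \ M^d+\nu(x),\ \ 2M^d+\nu(x+e_l)\}.$$
The map $\nu$ sends $[0,M-1]^d$ injectively into $[0,M^d)$. Hence two different such tracks meet iff (1) holds.

It remains to find complicated induced subgraphs in small boxes. A *drawing* of a subcubic graph $G$ is a subgraph of the grid $\mathbb Z^d$ that is a subdivision of $G$, and in which every site of degree three has two opposite edges. Its *side* is the side of a cube containing it.

**Lemma 1.** Given a subcubic graph $G$, one can compute in polynomial time a subcubic graph $G'$, the number $\operatorname{ind}(G')-\operatorname{ind}(G)$, and a drawing of $G'$ of side $O(|G|^{1/(d-1)})$. For $d\ge3$ one can take $G'=G$.

*Proof.* Let $d=2$. Place vertex $i$ at $(3i,0)$ and give its edges different columns among $3i-1,3i,3i+1$. The $j$th edge rises in its two columns to row $j$ and runs along that row. This gives a picture of side $O(|G|)$ with only proper crossings.

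At each crossing, subdivide both edges twice on either side and insert the crossover. Split its vertices, respecting the cyclic order of edges, until it is subcubic. The inserted graph is a fixed plane subcubic graph, so it fits on the grid around the crossing after scaling by a constant. Each step changes $\operatorname{ind}$ by a known amount. In the plane, any three grid directions include two opposite ones.

Let $d\ge3$. Apply cube wiring to a connected supergraph of $G$ with $O(|G|)$ edges. As $G$ is subcubic, the minor contains a subdivision of $G$. Scale it by 3. Suppose a site $x$ has edges in directions $e,f,g$ along three different axes. Replace the edge $\{x,x+g\}$ by the path $x+e,\ x+e+g,\ x+g$, whose middle site is unused. The branch vertex moves to $x+e$, which has two opposite edges. ∎

**Lemma 2.** Given a drawing of $G$ of side $L$, one can compute in polynomial time a set $V$ of vertices of $\Gamma$, with sites in a cube of side $O(L)$, such that $\Gamma[V]$ is obtained from $G$ by replacing each edge by a path of odd length.

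*Proof.* Let $a\ne b$ be nonzero voices, $e=e_a$, $f=e_b$ and $\sigma=\pm1$. We use translates of three gadgets.

- A *junction* has centre $(0,0)$ and three arms. Two of them are $(e,a),(2e,0)$ and $(-e,a),(-2e,0)$. The third is $(0,b),(\sigma f,0),(2\sigma f,b)$.
- An *even link* is the path $(-2e,0),(-e,a),(0,0),(e,a),(2e,0)$.
- An *odd link* is the path $(-2e,0),(-e,a),(-f,b),(-f,a),(e-f,0),(e,b),(e,a),(2e,0)$.

Their sites, sorted by voice, are as follows.

| | voice $0$ | voice $a$ | voice $b$ |
|---|---|---|---|
| junction | $0,\ \pm2e,\ \sigma f$ | $\pm e$ | $0,\ 2\sigma f$ |
| even link | $0,\ \pm 2e$ | $\pm e$ | none |
| odd link | $\pm2e,\ e-f$ | $\pm e,\ -f$ | $-f,\ e$ |

By (1), adjacency means a difference in $\{0,\pm e\}$ for voices $0,a$, in $\{0,\pm f\}$ for voices $0,b$, and in $\{0,\pm(e-f)\}$ for voices $a,b$. The table shows that each gadget has the stated edges and no others.

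Scale the drawing by 12. At each vertex of $G$, the directions in use lie in a set $\{e_a,-e_a,\sigma e_b\}$. Put the corresponding junction there and delete its unused arms. For each edge $uv$, put a link along its drawn path, centred six steps from $u$. Two stretches of this path remain, which we call *corridors*. One is the site three steps from $u$. The other runs from nine steps from $u$ to three steps from $v$.

For each corridor, join the two adjoining gadget ends by a shortest path among those whose inner vertices have sites in the corridor. Such a path exists for the following reasons. The vertices on one site form a clique. Also $(x,0)\sim(x\pm e_a,a)$, and a gadget end pointing along axis $a$ has voice $0$ or $a$. Being shortest, the path is induced.

Sites of different gadgets or corridors are at $\ell_\infty$-distance at least 2, except for a gadget end and the corridor site next to it. The site of a gadget end carries no other chosen vertex. Adjacent vertices of $\Gamma$ have sites at distance at most 1, so we have built an induced subdivision of $G$. The two links have the same ends and lengths 4 and 7. Choose for each edge the link that makes its path odd. ∎

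**Theorem 1.** For every fixed $h\ge3$, enforcing DC on RHYTHMS is NP-hard, even if all $k_l=3$ and no beat is forced. Independent set on a subcubic graph $G$ reduces to the existence of a support with $n=O(|G|^{1/\gamma})$.

*Proof.* By Lemmas 1 and 2, it suffices to decide whether $\operatorname{ind}(\Gamma[V])\ge\mu$, where $\mu\le|V|$ and the sites of $V$ lie in a cube of side $L=O(|G|^{1/(d-1)})$.

Choose $d\mu$ further sites, called *pads*, at $\ell_\infty$-distance at least 2 from one another and from that cube. After translation everything fits in $[1,M-2]^d$ with $M=O(L)$. Use the parameters (2) and set every $m_l=\mu$. For each track in $V$, and each of the $h$ tracks on each pad, put the value of its voice into the domains of its beats. Add a dummy value to every domain. Exactly these tracks are then allowed, and no beat is forced.

A support uses $(d+1)\mu$ tracks, at most one per pad. So it uses at least $\mu$ independent vertices of $V$. Conversely, take an independent set of size $\mu$, with $\mu_l$ vertices of voice $l$. It lacks $\sum_l(\mu-\mu_l)=d\mu$ tracks, and each pad supplies one track of any voice. Finally, $n=O(L^d)=O(|G|^{1/\gamma})$. ∎

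The same construction gives an unconditional bound. Its last step is the usual induced matching argument for decision diagrams; see [1].

**Theorem 2.** For every fixed $h\ge3$, there are instances with arbitrarily large $n$, full domains and all $k_l=3$, for which every pattern automaton has $2^{\Omega(n^\gamma)}$ states.

*Proof.* There are subcubic graphs of treewidth $w=\Omega(L^{d-1})$ with drawings of side $O(L)$. For $d=2$ take walls. For $d\ge3$ apply Lemma 1 to cubic expanders, whose treewidth is linear in their size.

Lemma 2 gives a subcubic graph $\Gamma[V]$ of treewidth at least $w$. Use (2) with $M=O(L)$ large enough to leave room for $h|V|$ pads. Take full domains and set every $m_l=|V|$. Every independent subset of $V$ then extends, using pads, to a packing with the required profile.

Fix a pattern automaton. Vertex separation equals pathwidth [9], which is at least treewidth. So some cut in the reading order is crossed by at least $w$ edges of $\Gamma[V]$. Since degrees are at most three, a greedy choice among these edges gives an induced matching $u_1v_1,\dots,u_rv_r$ with $r\ge w/13$. Name its ends so that each $u_i$ is read before the cut and each $v_i$ after it.

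For each $S\subseteq\{1,\dots,r\}$, fix an accepting run on an extension of $\{u_i\mid i\in S\}\cup\{v_i\mid i\notin S\}$. Suppose $i\in S\setminus S'$ and the runs for $S$ and $S'$ share a state at the cut. Joining the first half of one to the second half of the other accepts a family containing both $u_i$ and $v_i$, which is impossible. So there are at least $2^r$ states, and $r=\Omega(L^{d-1})=\Omega(n^\gamma)$. ∎

## 5 Bounded Number of Voices

We now match Theorem 2 for all periods, repetitions and domains.

**Theorem 3.** For every fixed $h\ge3$, every instance has a pattern automaton with $2^{O(n^\gamma)}$ states. It can be built, and DC can be enforced, in time $2^{O(n^\gamma)}$.

Small separators are known for abelian Cayley graphs [2] and, when measured in cliques, for intersection graphs of fat objects [5]. The difficulty here is that tracks can be long, so their intersection graph can contain large induced complete bipartite graphs. We therefore do not remember the chosen tracks. We remember which voice of each pair has priority, and this can be stored through a few extreme tracks. Extreme vertices are used in a similar way for interval and convex graphs in [4].

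We first simplify the instance. Beats from $\max_l n_l$ onwards can be dropped; if one of them is forced, there is no packing. If all periods have a common divisor, each track stays within one residue class modulo their gcd. The automaton can then treat these classes one after another, carrying only its track counts between them. So assume
$$n=\max_l n_l,\qquad \gcd(p_1,\dots,p_h)=1,\qquad p_1\le\dots\le p_h=P.$$
Assume also $P\ge2$, since otherwise there are only $h$ tracks.

### 5.1 Priorities

Fix a pair of voices $a<b$. Put $N=\min(n_a,n_b)$ and $g=\gcd(p_a,p_b)$, and note that $N\ge p_a$. Let $s$ be a positive integer, chosen later, with
$$s=1\quad\text{or}\quad sp_b\le N.$$
The map $i\mapsto i+p_b$ divides $\mathbb Z_{p_a}$ into $g$ cycles of length $c=p_a/g$. A *run* is a set of consecutive elements of a cycle. We partition $\mathbb Z_{p_a}$ into *blocks* and give each block some *options*.

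- If $c<s$, each cycle is one *small* block. Its options are the empty set and the whole block.
- If $c\ge s$, cut each cycle into $\lceil c/s\rceil$ runs whose lengths differ by at most one. These are *ordinary* blocks, and each has between $s/2$ and $s$ elements. The options are the empty set and the intervals of the block, at most $(s+1)^2$ in all.

The *cell* of a block $B$ is $C_B=\{0\le t<N\mid t\bmod p_a\in B\}$. The cells of one pair partition $[0,N)$.

A *scheme* selects an option $I_B$ for every block of every pair. At a beat $t\in C_B$, voice $a$ has priority over $b$ if $t\bmod p_a\in I_B$. Otherwise $b$ has priority over $a$. Voice $l$ *owns* $t$ if $t<n_l$ and $l$ has priority at $t$ over every other voice $l'$ with $t<n_{l'}$. A beat has at most one owner.

**Lemma 3.** A family $F$ of allowed tracks is a packing iff some scheme satisfies the following conditions.

1. Every forced beat has an owner.
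2. Every beat of a track in $F$ is owned by the voice of that track.
3. If voice $l$ owns a forced beat, then the track of $l$ through that beat is in $F$.

*Proof.* Condition 2 gives disjointness. Conditions 1 and 3 give coverage of the forced beats.

Conversely, let $F$ be a packing. For a block $B$ of the pair $a<b$, let $I_B$ be the smallest option containing all $i\in B$ with $T_{a,i}\in F$. Then $a$ has priority over $b$ at every beat below $N$ of its tracks in $F$.

Let $R\in F$ be a track of voice $b$, and let $W$ be the set of residues modulo $p_a$ of its beats below $N$. Then $W$ is a run. By disjointness it contains no $i$ with $T_{a,i}\in F$. We claim that $W$ meets no $I_B$.

If $s=1$, all blocks are singletons and the claim is immediate. Otherwise $sp_b\le N$, so $R$ has at least $s$ beats below $N$ and $|W|\ge\min(s,c)$. If the blocks are small, $W$ is a whole block, whose option must be empty. If they are ordinary, $W$ avoids both ends of every nonempty $I_B$. A run that meets $I_B$ and avoids its ends lies strictly inside it. This would give $|W|<s\le c$, a contradiction.

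So $b$ has priority over $a$ at every beat of $R$ below $N$. This proves condition 2. Conditions 1 and 3 follow, because $F$ covers the forced beats and owners are unique. ∎

The *zone* of a block $B$ is
$$Z_B=\{t,\ t\bmod p_a,\ t\bmod p_b\mid t\in C_B\}.$$
Condition 1 for a beat depends only on blocks whose zones contain that beat. Conditions 2 and 3 for a track depend only on its membership in $F$ and on blocks whose zones contain its first beat.

### 5.2 Ordering the Beats

Let $\|z\|$ be the distance from $z$ to the nearest integer. Suppose $Q\ge2$ divides all periods except possibly $r\ge1$ of them. Then there is an integer $0<u<Q$ such that $\alpha=u/Q$ satisfies
$$\|\alpha p_l\|\le\varepsilon:=2Q^{-1/r}\qquad\text{for all } l.\tag{3}$$

This is Dirichlet's argument. Put $K=\lceil Q^{1/r}\rceil-1$, so that $K\ge Q^{1/r}/2$ and $K^r<Q$. For $0\le u<Q$, form the vector of fractional parts of $up_l/Q$ over the $r$ exceptional periods. Two of these vectors lie in the same one of the $K^r$ boxes of side $1/K$. Take the difference of their indices. A suitable $u$ can be found by trying all values.

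Let $q\le Q$ be the reduced denominator of $\alpha$. Since $q\ge2$ and the periods have gcd 1, some $\alpha p_l$ is not an integer. Hence $1/q\le\varepsilon$.

Order the beats by the fractional part $\varphi(t)$ of $\alpha t$, breaking ties arbitrarily. A block is *alive* from the first to the last beat of its zone in this order.

**Lemma 4.** At any beat, at most $200\,\varepsilon(N+q)/s$ ordinary blocks of a given pair are alive.

*Proof.* If $t,t'\in C_B$, then $t'-t=jp_b+j'p_a$ for integers $j,j'$ with $|j|<s$. Thus $|j|p_b\le N$ and $|j'|p_a\le2N$. By (3), $\|\alpha(t'-t)\|\le3\varepsilon N/p_a$. Reducing a beat below $N$ modulo $p_a$ or $p_b$ subtracts at most $N/p_a$ periods. So, on the circle $\mathbb R/\mathbb Z$, the set $\varphi(Z_B)$ has diameter at most
$$\rho=5\varepsilon N/p_a\ \ge\ 1/q .$$

Let $B$ be alive at $t$. Its zone contains $z,z'$ with $\varphi(z)\le\varphi(t)\le\varphi(z')$. A shortest arc between $\varphi(z)$ and $\varphi(z')$ contains $\varphi(t)$ or $0$. So $\varphi(C_B)$ lies within distance $2\rho$ of one of these two points.

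Any $q$ consecutive beats are mapped to distinct multiples of $1/q$. An arc of length $4\rho$ contains at most $4\rho q+1\le5\rho q$ such multiples. The cells of the alive blocks therefore contain at most
$$2\lceil N/q\rceil\cdot5\rho q\le10\rho(N+q)$$
beats in total. These cells are disjoint. The cell of an ordinary block has at least $(s/2)\lfloor N/p_a\rfloor\ge sN/(4p_a)$ beats. Dividing gives the bound. ∎

### 5.3 The Automaton

*Proof of Theorem 3.* The automaton visits the beats in the order above. A state stores the current beat, the options of the alive blocks, and the number of tracks chosen so far in each voice.

At beat $t$ it guesses the options of the blocks that become alive and checks condition 1. It then reads the bits of the at most $h$ tracks starting at $t$. For each, it checks conditions 2 and 3, checks that the track is allowed if chosen, and updates the counts. Finally it forgets the blocks whose zones end at $t$. It accepts if the counts end at $(m_1,\dots,m_h)$. Moves that read nothing can be eliminated without adding states.

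By Lemma 3 this is a pattern automaton. It remains to choose $Q$ and $s$ so that the alive options take $O(n^\gamma)$ bits.

*Case 1: some pair of periods has gcd at least $n^\gamma$.* Let $Q$ be this gcd and $r=h-2$. Then $\varepsilon\le2n^{-1/(h-1)}=2n^{\gamma-1}$. Take $s=1$ for all pairs, so every block is ordinary and has two options. Since $N+q\le2n$, Lemma 4 leaves $O(n^\gamma)$ alive blocks.

*Case 2: all these gcds are below $n^\gamma$.* Take $Q=P$ and $r=h-1$, so $\varepsilon=2P^{\gamma-1}$. For each pair take $s=\max(1,\lfloor N/p_b\rfloor)$. Then $N/s\le2p_b$ and $sp_b\le n$.

A pair has at most $g<n^\gamma$ small blocks, each taking one bit. Since $\gamma\ge1/2$, we have $\log(s+1)=O(s^\gamma)$. By Lemma 4, the number of bits for the alive ordinary blocks of the pair is
$$O\!\Big(P^{\gamma-1}\Big(p_b+\frac Ps\Big)\log(s+1)\Big)=O\big(p_b^\gamma s^\gamma+P^\gamma\big)=O(n^\gamma).$$

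In both cases the automaton is built, and tested for emptiness, in time $2^{O(n^\gamma)}$. The $O(n)$ tests needed for DC stay within this bound. ∎

## 6 The Two Voice Constraint

With two voices, disjoint tracks line up around a cylinder. We can then treat independent sets as chains, as is classical for permutation graphs and their circular version [13].

**Theorem 4.** For $h=2$, the existence of a support can be decided in time $O(P^2n+P^3(m_1+1)(m_2+1))$. Hence DC can be enforced in time $O(n^6)$.

*Proof.* Let $N=\min(n_1,n_2)$. A forced beat $t\ge N$ lies on at most one track. If it lies on no allowed track, we fail. Otherwise call its track *mandatory*. All mandatory tracks belong to one voice. Disallow the tracks of the other voice that meet them.

Assume first that the periods are coprime, and consider the strip
$$\Sigma=\{(x,y)\in\mathbb Z^2\mid 0\le xp_1-yp_2<N\}.$$
Point $(x,y)$ represents beat $xp_1-yp_2$. Row $y$ represents the track of voice 1 with residue $-yp_2$, and column $x$ the track of voice 2 with residue $xp_1$. Let $\tau$ be translation by $(p_2,p_1)$. The $\tau$-orbits of points correspond bijectively to the beats below $N$. The $\tau$-orbits of *lines* (rows and columns) correspond bijectively to the tracks. Two tracks meet iff some lines representing them cross in $\Sigma$.

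Order rows by $y$ and columns by $x$, and put
$$\text{column }x\prec\text{row }y\iff xp_1<yp_2,\qquad \text{row }y\prec\text{column }x\iff yp_2+N\le xp_1 .$$
Chaining these inequalities shows that $\prec$ is transitive. Two different lines are incomparable iff they cross in $\Sigma$. So nonempty families of disjoint tracks correspond to $\tau$-invariant chains. Such a chain consists of the translates of a sequence
$$R_0\prec R_1\prec\dots\prec R_j=\tau R_0,\tag{4}$$
in which $R_1,\dots,R_j$ represent each of its tracks once.

For $v=(x,y)\in\Sigma$, write $R<v$ if $R$ is a row $y'<y$ or a column $x'<x$. Define $R>v$ symmetrically. If $R\prec R'$ and $R'\not>v$, then $R<v$. This is clear for parallel lines, and the two mixed cases follow from
$$x'p_1<y'p_2\le yp_2\le xp_1,\qquad y'p_2+N\le x'p_1\le xp_1<yp_2+N .$$
Hence an invariant chain misses $v$ iff it has consecutive lines $R,R'$ with $R<v<R'$. A mandatory line is comparable with every other allowed line. So an invariant chain of allowed lines omits it iff it lies strictly between two consecutive members.

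Draw an arc $R\to R'$ if both lines are allowed, $R\prec R'$, and no forced point or mandatory line lies strictly between them. The nonempty packings are then exactly the families given by directed paths (4). The empty family is a packing iff no beat is forced.

Up to translation there are $O(P)$ choices of $R_0$. For each, at most one line per orbit satisfies $R_0\prec R\preceq\tau R_0$. Thus $O(P^2)$ arcs need testing, up to translation, each in $O(n)$ time. For each $R_0$, dynamic programming on this acyclic graph finds all attainable profiles up to $(m_1,m_2)$ in time $O(P^2(m_1+1)(m_2+1))$.

If the periods have gcd $g>1$, treat the $g$ residue classes in turn. Each is a coprime instance with periods $p_l/g$ and $O(n/g)$ beats. Start its dynamic program from the profiles attainable in the earlier classes. The total time stays within the bound. ∎

## 7 Two Repetitions

When each pattern is played twice, a track is an edge between two beats.

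**Theorem 5.** Fix $h$ and suppose all $k_l\le2$. The existence of a support reduces in polynomial time to Exact Matching, so DC can be enforced in randomized polynomial time. For $h\ge7$, Exact Matching conversely reduces to polynomially many such existence tests.

*Proof.* Take two vertices $t,t'$ for each beat. An allowed track of voice $l$ gives an edge of weight $(n+1)^{l-1}$. This edge is $tu$ if the track is $\{t,u\}$, and $tt'$ if the track is $\{t\}$. With weight zero, add $tt'$ for each unforced $t$, and all edges between primed vertices.

The track edges of a perfect matching form a packing. Conversely, a packing extends to a perfect matching: match each uncovered beat to its copy, and pair up the remaining copies, whose number is even. The total weight encodes the profile in base $n+1$. To remove the weights, replace each edge of weight $w$ by a path of $2w+3$ edges, and colour $w$ of its odd-numbered edges red.

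For the converse, take an instance $(G,r)$ of Exact Matching, without isolated vertices. Splitting a vertex, with the new edges not red, preserves the answer. So assume $G$ is subcubic. Draw it in $\mathbb Z^3$ by Lemma 1, scale by 4, and place the drawing in $[0,M-1]^3$. With $\nu$ as in (2) and $T=M^3$, give each site $x$ three beats
$$x^0=\nu(x),\qquad x^1=T+\nu(x),\qquad x^2=3T+\nu(x).$$
Use seven voices with $k_l=2$ and periods
$$T+\nu(e_1),\quad T+\nu(e_2),\quad T+\nu(e_3),\quad T,\quad T,\quad 2T,\quad 3T.$$
Any further voices have no onsets.

Replace each drawn edge $\{x,x+e_a\}$ by the track $\{x^0,(x+e_a)^1\}$ of voice $a$. Whenever both $x^0$ and $x^1$ are used, add the track $\{x^0,x^1\}$ of voice 4. Viewed as edges, these tracks form a subdivision of $G$. Each subdivided edge passes straight through three consecutive sites, so it contains three tracks of voice 4.

A track $\{x^0,x^1\}$ may be replaced by the tracks $\{x^1,x^2\}$ and $\{x^0,x^2\}$ of voices 6 and 7. Do this to the first of the three tracks, if necessary, so that the second has an odd position on the path. Do it to the third, if necessary, so that the path has odd length. If the edge is red, move the second track to voice 5.

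Allow exactly the resulting tracks and force exactly their beats. Packings now correspond to perfect matchings of $G$, and voice 5 counts the red edges. Set $m_5=r$ and try all values of the other six counts. ∎

Theorems 4 and 5 both depend on interchangeability. In the constraint $\mathrm{SPACING}_h$ of [11], every onset has its own value, which must occupy exactly one track of its voice. The hardness proof there uses as many repetitions as clauses. Two repetitions already suffice.

**Theorem 6.** Enforcing DC on $\mathrm{SPACING}_h$ is NP-hard for $h=k=2$.

*Proof.* SAT remains NP-hard when each literal occurs at most twice [14]. For a formula with $v$ variables, number the literals $0,\dots,2v-1$. Take $p_1=4v$, $p_2=4v+1$ and $n=2p_2$. For literal $j$, the track $T_{2,2j}$ meets exactly the tracks $T_{1,2j}$ and $T_{1,2j+1}$ of voice 1. Assign a different one of these to each occurrence of $j$.

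Each variable has a value of voice 2, permitted on the tracks $T_{2,2j}$ of its two literals. Each clause has a value of voice 1, permitted on the tracks of its occurrences. All domains also contain a dummy value. A support declares one literal of each variable false, and selects in each clause a literal not declared false. So a support exists iff the formula is satisfiable. ∎

Theorems 1, 4 and 5, with the one voice algorithm of [11], give the classification.

**Corollary 1.** Fix $h$ and $k$, and consider RHYTHMS with $h$ voices and all $k_l\le k$. Enforcing DC

1. takes polynomial time if $h\le2$;
2. takes randomized polynomial time if $k\le2$;
3. is NP-hard in every other case.

## 8 Conclusions

Making onsets interchangeable moves the boundary of tractable propagation from one voice to two. Three voices played three times are already hard. For fixed $h\ge3$, the worst-case size of a smallest pattern automaton is $2^{\Theta(n^{(h-2)/(h-1)})}$, and DC can be enforced in time $2^{O(n^{(h-2)/(h-1)})}$.

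Our optimality claim concerns automata. For arbitrary algorithms, Theorem 1 shows only that time $2^{o(n^\gamma)}$ would give time $2^{o(|G|)}$ for independent set in subcubic graphs. We do not assume the Exponential Time Hypothesis, as a refutation of its counting version has recently been announced [16]. The algorithms have not been implemented, and it remains to be seen whether complete filtering on pairs of voices pays off in a solver.

## References

1. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64, 2020.
2. F. Annexstein, M. Baumslag. On the diameter and bisector size of Cayley graphs. *Math. Syst. Theory* 26, 1993.
3. A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber. Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.* 27, 2002.
4. R. Belmonte, M. Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. *Theor. Comput. Sci.* 511, 2013.
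5. M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T. C. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. STOC 2018; arXiv:1803.10633.
6. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
7. B. van Geffen, B. Jansen, A. de Kroon, R. Morel. Lower bounds for dynamic programming on planar graphs of bounded cutwidth. arXiv:1806.10513, 2018.
8. D. Goel. Deterministic exact matching in subexponential time. arXiv:2612.04427, 2026.
9. N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Inf. Process. Lett.* 42, 1992.
10. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
11. N. Narodytska, P. Skočovský, T. Walsh. Global SPACING constraint (technical report). arXiv:1303.6107, 2013.
12. C. H. Papadimitriou, M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29, 1982.
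13. D. Rotem, J. Urrutia. Circular permutation graphs. *Networks* 12, 1982.
14. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
15. C. Truchet. *Contraintes, recherche locale et composition assistée par ordinateur.* PhD thesis, Université Paris 7, 2004.
16. A refutation of #ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699, 2026.
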